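# The Optimal Trade-off between Bias and Forgetting in Markovian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation with a constant step size forgets its past geometrically fast, but it is biased under Markovian noise, and Richardson–Romberg extrapolation only reduces the bias. We show that this conflict affects every algorithm, and we find the rate of forgetting at which it disappears. Suppose that, after an arbitrary past, the data start to follow a Markov chain with mixing time $\tau$. Already for a scalar linear equation, every algorithm accumulates a worst-case bias of order at least $\tau\log(n/\tau)$ over the next $n$ steps. For independent data this quantity can be kept bounded. In particular, an asymptotically unbiased algorithm cannot forget faster than $\tau/k$. Conversely, we construct a first-order procedure, for linear and nonlinear problems, that has zero asymptotic bias and in which data older than $k$ steps move the output by $O(\tau/k)$ on every data sequence. Its average over any window of length $n$ has the asymptotically optimal covariance, with an $L^p$ remainder $O(\tau(\log n+p)/n)$. The procedure knows neither the window nor $p$, and the order $\tau\log n/n$ cannot be improved.

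## 1 Introduction

Linear stochastic approximation (LSA) solves a system $\bar A\theta^\star=\bar b$ from noisy observations of its coefficients. With a constant step size $\alpha$, the recursion is
$$
\theta^{(\alpha)}_k=\theta^{(\alpha)}_{k-1}-\alpha\{A(Z_k)\theta^{(\alpha)}_{k-1}-b(Z_k)\},\tag{1}
$$
and one reports a Polyak–Ruppert average $\bar\theta^{(\alpha)}_n$ of the iterates (Polyak and Juditsky 1992). In temporal difference learning and many other applications, $(Z_k)$ is a Markov chain. We write $\tau$ for its mixing time.

The appeal of a constant step is that the recursion forgets. A poor initialization, or a change of the data distribution, has an effect of order $e^{-c\alpha k}$ after $k$ steps. For independent data this causes no asymptotic bias, since $\mathbb E\theta^{(\alpha)}_k-\theta^\star=(\mathrm I-\alpha\bar A)^k(\theta_0-\theta^\star)$. For Markovian data a bias of order $\alpha$ appears, and averaging does not remove it.

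Richardson–Romberg (RR) extrapolation cancels the first-order bias by reporting $2\bar\theta^{(\alpha)}_n-\bar\theta^{(2\alpha)}_n$. Levin, Naumov and Samsonov (2025) proved moment bounds for this estimator. Their leading term is governed by the optimal covariance, and for $\alpha\asymp n^{-1/2}$ their remainder is of order $n^{-3/4}$ up to logarithms. In general some bias remains at any fixed $\alpha$, so the step has to be tuned to $n$. Decreasing steps remove the bias, but the algorithm then forgets more and more slowly as it ages.

Is the bias a defect of recursion (1), or is it the price of forgetting itself? How fast can an unbiased algorithm forget? We show that the answer is the harmonic rate $\tau/k$. Our contributions are the following.

- **A lower bound for all algorithms.** The worst-case bias accumulated in the $n$ steps after an unannounced change is $\Omega(\tau\log(n/\tau))$, with no restriction on memory or computation (Theorem 1). Forgetting at rate $e^{-\alpha k}$ therefore forces a bias of at least $\exp\{-O(1/(\alpha\tau))\}$. The harmonic barrier persists at every time scale even when only typical pasts have to be forgotten (Theorem 2).

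- **An unbiased procedure that attains the bound.** We replace the two coupled runs of RR by a hierarchy of time scales, clip the correction made at each scale, and pass the excess to the next one. The procedure forgets at rate $\tau/k$ on every data sequence and has zero asymptotic bias (Theorem 3). It also covers nonlinear equations.

- **High-order bounds on every window.** The average of its outputs over any window of length $n$ equals the efficient linear statistic up to $O(\tau(\log n+p)/n)$ in $L^p$, whatever preceded the window (Theorem 4).

The upper bounds carry a dimension factor, which is $\log(ed)$ for LSA.

## 2 Related Work

The bias of constant-step methods and its reduction by extrapolation were studied for independent data by Dieuleveut, Durmus and Bach (2020) and Sheshukova et al. (2025). Under Markovian noise, Lauand and Meyn (2022) showed that the bias survives averaging. Huo, Chen and Xie (2023) expanded it in powers of $\alpha$ and cancelled any fixed number of terms, and Huo et al. (2024) treated nonlinear recursions. Lauand, Kontoyiannis and Meyn (2025) identified errors of order $\alpha$ in both the limit and the covariance of the average. More recently, Zeng, Zhang and Shao (2026) used extrapolation for inference. Keslin and Wu (2026) described the competition between initialization error and bias in the partial sums of SGD with independent data. All these results concern particular recursions.

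Bounds with the optimal covariance were obtained by Mou et al. (2021), who also proved a local minimax lower bound, and by Durmus et al. (2025). Bresler et al. (2020) showed that Markovian data slow the geometric decay of the initial error by a factor $\tau$, and analyzed data dropping. These lower bounds do not exclude geometric forgetting with zero bias. Our logarithmic bound resembles the detection delay of Lorden (1971), but no test is involved, and the phenomenon is absent for independent data.

Our construction borrows several ideas. Comparing an estimator on a block with the estimators on its halves is the antithetic multilevel method (Blanchet and Glynn 2015; Giles 2015). Multilevel estimates of a Markovian gradient appear in Dorfman and Levy (2022) and Godichon-Baggioni et al. (2026). Our block estimator is a one-step correction, computed in the manner of streaming SVRG (Frostig et al. 2015). Dyadic blocks give guarantees on all intervals in online learning (Daniely, Gonen and Shalev-Shwartz 2015). Passing an excess up a tree is the mechanism of the Derrida–Retaux and parking models (Derrida and Retaux 2014; Aldous et al. 2023), and our analysis uses penalized dyadic partitions, as in Donoho (1997). We are not aware of an earlier use of this mechanism for debiasing, or of an earlier determination of the optimal rate of forgetting.

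## 3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_P^2=x^\top Px$, and $\|X\|_{L^p}=\mathbb E^{1/p}\|X\|^p$. The Dobrushin coefficient of a Markov kernel is $\Delta(Q)=\sup_{z,z',E}|Q(z,E)-Q(z',E)|$. We set $\operatorname{clip}_M(v)=v\min(1,M/\|v\|)$.

Fix $L\ge2$, $a\in(0,1]$, $\kappa\ge1$ and an integer $\tau\ge1$. Unless stated otherwise, the positive constants $C,c$ depend only on $(L,a,\kappa)$ and may change from line to line.

Let $\mathcal F$ be the set of differentiable maps $F:\mathbb R^d\to\mathbb R^d$ with
$$
\|F(0)\|\le L,\qquad \|\nabla F(x)\|\le L,\qquad \|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|.
$$
In the *linear case* we keep only the maps $F(\theta)=A\theta-b$. We put $\mathfrak d=\log(ed)$ in the linear case and $\mathfrak d=d$ otherwise.

## 4 Bias of Algorithms That Forget

A *source* is a sequence $F_t=F(\cdot,Z_t)$, with $F$ jointly measurable, that satisfies the following assumptions.

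**UGE.** $(Z_t)$ is a Markov chain on a Polish space with kernel $Q$ and invariant law $\pi$, and $\Delta(Q^k)\le4^{-\lfloor k/\tau\rfloor}$ for all $k$.

**A1.** $F(\cdot,z)\in\mathcal F$ for every $z$.

**A2.** For some symmetric $P$ with $\mathrm I\preceq P\preceq\kappa\mathrm I$, the mean field $\bar F=\int F(\cdot,z)\pi(dz)$ satisfies
$$
(x-y)^\top P\{\bar F(x)-\bar F(y)\}\ge a\|x-y\|_P^2\quad\text{for all }x,y .
$$

By the Lyapunov equation, bounded LSA with $-\bar A$ Hurwitz satisfies A1 and A2 for suitable $(L,a,\kappa)$. The setting of Levin, Naumov and Samsonov (2025) is thus included. Let $\theta^\star$ be the unique root of $\bar F$, and set
$$
\bar A=\nabla\bar F(\theta^\star),\qquad \varepsilon_t=F_t(\theta^\star),\qquad
\Sigma_\infty=\bar A^{-1}\Big(\sum_{k\in\mathbb Z}\mathbb E_\pi[\varepsilon_0\varepsilon_k^\top]\Big)\bar A^{-\top}.
$$

An *algorithm* is any sequence of outputs $\vartheta_t$, where $\vartheta_t$ is a measurable function of $F_1,\dots,F_t$ and an independent random seed. It may depend on $(L,a,\kappa,\tau)$.

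A *scenario* consists of a time $s\ge0$, an arbitrary deterministic past $F_1,\dots,F_s\in\mathcal F$, and a source that generates $F_{s+1},F_{s+2},\dots$ from any initial law. The algorithm is not told $s$. Its *recovery profile* and *cumulative bias* are
$$
r(k)=\sup\|\mathbb E\vartheta_{s+k}-\theta^\star\|,\qquad
B(n)=\sup\max_{m\le n}\Big\|\sum_{k=1}^m(\mathbb E\vartheta_{s+k}-\theta^\star)\Big\|,
$$
where the suprema run over all scenarios. They are infinite if one of the expectations does not exist. The profile includes both the transient and the asymptotic bias, and $B(n)\le\sum_{k\le n}r(k)$.

All our lower bounds hold when pasts and sources are restricted to the *binary model*
$$
d=1,\qquad F_t(\theta)=(1+x_t)\theta-1,\qquad x_t\in\{0,1\}.\tag{2}
$$
If $x_t$ has stationary mean $\mu$, the root is $g(\mu)=1/(1+\mu)$. The model embeds in every dimension. If only i.i.d. sources are allowed, recursion (1) with $\alpha=1/2$ and $\theta_0=0$ has $r(k)\le2^{-k}$, so $B(n)\le1$. Markovian sources rule this out for every algorithm.

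**Theorem 1.** *In the binary model, every algorithm satisfies, for all $n\ge\tau$,*
$$
\sum_{k=1}^nr(k)\ \ge\ B(n)\ \ge\ \frac{\tau}{13}\Big\lfloor\frac15\log_{10}\frac n\tau\Big\rfloor .
$$

*Proof sketch.* Insert runs of ones of length $h\asymp\tau\log(n/\tau)$ into a two-state chain, at rate $1/n$. The resulting data can be read as a succession of changes, so an algorithm that recovers quickly must follow the root of each regime. They also form a single source with mixing time at most $\tau$, so the algorithm must be centred at the root of that source. Since $g$ is strictly convex, the two requirements differ by order $h$ over $n$ steps. The full proof is in Appendix B.1.

**Corollary 1.** *Consider the binary model.*

*(a) If $r(k)<\infty$ for all $k$, then $\limsup_k k\,r(k)\ge\tau/150$.*

*(b) If $r(k)\le C_0e^{-\alpha k}+\beta$ for all $k$, then $\beta\ge10^{-70-65C_0/(\alpha\tau)}$.*

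*Proof.* Part (a) follows from $65\log10<150$. For (b), take $j=\lceil13C_0/(\alpha\tau)\rceil+13$ and $n=10^{5j}\tau$. Theorem 1 gives $C_0/\alpha+n\beta\ge C_0/\alpha+\tau$, so $\beta\ge10^{-5j}$. ∎

**Remark 1.** The exponent in (b) has the right order, as data dropping shows. Make the update $\theta\leftarrow\theta-F_t(\theta)/2$ only at multiples of $m$, starting from $0$. The iterates stay in $[0,1]$. After the first update under a source, each further update at least halves the bias and adds at most $4^{-\lfloor m/\tau\rfloor}/2$ to it. Hence $r(k)\le4\cdot2^{-k/m}+4^{-\lfloor m/\tau\rfloor}$.

Theorem 1 uses a chain with many states, and it uses atypical pasts. The next two results show that the conflict depends on neither feature. They are proved in Appendices B.2 and B.3.

**Proposition 1.** *Restrict the binary model to sources in which $(x_t)$ itself is a two-state Markov chain with $\tau=1$. Every algorithm still has $\sum_kr(k)=\infty$.*

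**Theorem 2.** *Consider the binary model with $\tau=1$, and let $n\ge1$. For $j\ge0$, let $G_j$ be a real function of the last $2^jn$ observations. Suppose that $\mathbb EG_j\to\theta^\star$ for every stationary source, and let $m_j$ be the supremum of $\|G_{j+1}-G_j\|_{L^2}$ over these sources. Then*
$$
\sum_{j\ge0}2^{j/2}m_j\ \ge\ \frac1{5000\,n}.
$$

To apply Theorem 2 to an algorithm, let $G_j$ be its output when it is switched on $2^jn$ steps before the present. If doubling a history of length $k$ changes the output by $o(1/k)$ in $L^2$, uniformly over stationary sources, then the algorithm is not asymptotically unbiased.

**Discussion.** No extrapolation order, momentum term, matrix gain or replay scheme can combine geometric forgetting with zero bias.

A bound on the mixing time is also indispensable. Suppose that $r$ is bounded and tends to zero over scenarios with the two constant sources. On a symmetric two-state chain that switches rarely enough, the mean output is then close to $\{g(0)+g(1)\}/2=3/4$, whereas the root is $g(1/2)=2/3$.

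## 5 Analysis of the Clipped Multilevel Procedure

Put
$$
\gamma=\frac a{\kappa L^2},\qquad K=\Big\lceil\frac3{\gamma a}\Big\rceil,\qquad \Lambda=\frac{\sqrt\kappa}a,\qquad \ell_j=2^jK\tau,\qquad M=C_\star\mathfrak d\tau,
$$
where $C_\star=C_\star(L,a,\kappa)$ is fixed in Appendix C.3.

The *blocks* of level $j\ge0$ are the sets $\{i\ell_j+1,\dots,(i+1)\ell_j\}$ with $i\in\mathbb Z$. Such a block is *admissible* if $i\ge1$. For a block $I$, let $I^-$ be the preceding block of its level, let $I^+$ and $I^{++}$ be the next two, and put $I^*=I^-\cup I\cup I^+$. If $j\ge1$, the halves of $I$ are denoted by $I'$ and $I''$.

**Inner solver.** The routine $\operatorname{Solve}(I,(G_t),u,\varrho)$ cuts a block $I$ of level $j$ into $j+1$ consecutive epochs. The first has length $\ell_0$, and the others have lengths $\ell_0,\ell_1,\dots,\ell_{j-1}$. Each epoch is cut into $K$ equal batches. Starting from $x=u$, the routine performs, for each batch $J$,
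$$
x\leftarrow x-\frac\gamma{|J|}\sum_{t\in J}G_t(x),\qquad\text{and then } x\leftarrow u\ \text{ if }\ \|x-u\|>(1+\sqrt\kappa)\varrho .
$$
It returns the last value of $x$.

**Block estimator.** For an admissible block $I$, compute a rough root on $I^-$, measure its residual on $I$, and correct it on $I^+$:
$$
\begin{aligned}
u&=\operatorname{Solve}(I^-,(F_t),0,\Lambda L),\qquad v=\frac1{|I|}\sum_{t\in I}F_t(u),\\
T(I)&=\operatorname{Solve}\big(I^+,(F_t(\cdot)-F_t(u)+v),u,\Lambda\|v\|\big).
\end{aligned}\tag{3}
$$

**Clipped corrections.** For admissible blocks of level $0$, set $H(I)=S(I)=|I|T(I)$. At higher levels, set
$$
H(I)=\operatorname{clip}_M\big(|I|T(I)-S(I')-S(I'')\big),\qquad S(I)=S(I')+S(I'')+H(I).\tag{4}
$$
For blocks that are not admissible, set $H(I)=0$. The correction $H(I)$ is known at the end of $I^+$, and it is spread evenly over $I^{++}$:
$$
\vartheta_t=\sum_{I:\ t\in I^{++}}\frac{H(I)}{|I|}.\tag{5}
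$$

As in RR, all levels use the same data, so their leading noise terms cancel in (4). Each level compares its estimate with the *already clipped* estimates below it. Whatever clipping withholds is therefore presented again to the next level.

Each level stores $O(1)$ vectors and evaluates each $F_t$ at no more than four points. At time $t$, all levels with $\ell_j\ge t$ are performing the same computation on their first block, so they can share it. The procedure thus needs $O(1+\log(1+t/\tau))$ vectors and evaluations at time $t$. It forms no matrices.

**Theorem 3.** *The procedure (3)–(5) has the following properties.*

*(a) If two sequences in $\mathcal F$ agree at times $t-k+1,\dots,t$, then their outputs satisfy $\|\vartheta_t-\vartheta_t'\|\le16M/k$.*

*(b) For all $k\ge1$ and $n\ge\tau$,*
$$
r(k)\le\frac{C\mathfrak d\tau}{k+\tau},\qquad B(n)\le C\mathfrak d\tau\log(en/\tau).
$$
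*In particular, the asymptotic bias is zero for every source.*

Together with Theorem 1, this determines the minimax cumulative bias. For fixed $(d,L,a,\kappa)$, uniformly over $\tau\ge1$ and $n\ge10^5\tau$,
$$
\inf_{\text{algorithms}}B(n)\asymp\tau\log(n/\tau).
$$

The main difficulty is that the threshold $M$ is the same at every level, and is of the same order as the quantity being clipped. Clipping need not become rare at high levels, so the withheld amounts could pile up. The next proposition shows that they do not. Define the efficient linear statistic
$$
Y(I)=\sum_{t\in I}(\theta^\star-\bar A^{-1}\varepsilon_t).
$$

**Proposition 2.** *In any scenario, let $I_1,\dots,I_m$ be disjoint blocks with $I_i^*\subset\{s+1,s+2,\dots\}$. For every $x\ge0$,*
$$
\mathbb P\Big(\sum_{i=1}^m\|S(I_i)-Y(I_i)\|>\frac{mM}2+C\tau x\Big)\le e^{-x}.
$$

The bound does not depend on the lengths of the blocks. It leads to the following result on averages.

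**Theorem 4.** *In any scenario, let $\bar\vartheta=n^{-1}\sum_{t=s+1}^{s+n}\vartheta_t$. For all $n\ge\tau$ and $p\ge1$,*
$$
\Big\|\bar\vartheta-\theta^\star+\frac1n\sum_{t=s+1}^{s+n}\bar A^{-1}\varepsilon_t\Big\|_{L^p}\le\frac{C\tau\{\mathfrak d\log(en/\tau)+p\}}n .
$$
*For every $x\ge0$, the same bound with $p$ replaced by $x$ holds for the norm of the remainder with probability at least $1-e^{-x}$.*

*Proof sketch of Proposition 2 and Theorems 3 and 4.* The error of $T(I)$ relative to $Y(I)/|I|$ is at most quadratic in the local fluctuation of the data. A deterministic argument then bounds $\|S(I)-Y(I)\|$ by a maximum over dyadic partitions of $I$. In this maximum each piece contributes its squared fluctuation, and each split is penalized by $M/2$. The squared fluctuations have a joint exponential moment, and there are only exponentially many partitions with a given number of pieces. A constant penalty therefore suffices. For stationary data the means in (5) telescope, which gives the bias bound. A window is covered, up to its ends, by $O(\log n)$ blocks, which gives Theorem 4. The full proofs are in Appendix C.

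**Corollary 2.** *In the setting of Theorem 4,*
$$
\|\bar\vartheta-\theta^\star\|_{L^2}\le\sqrt{\frac{\operatorname{Tr}\Sigma_\infty}n}+\frac{C\mathfrak d\tau\log(en/\tau)}n,
$$
*and $\sqrt n(\bar\vartheta-\theta^\star)$ converges in law to $\mathcal N(0,\Sigma_\infty)$.*

**Discussion.** Compared with Theorem 2 of Levin, Naumov and Samsonov (2025), the remainder drops from $n^{-3/4}$ to $n^{-1}\log n$, and its dependence on $\tau$ is linear. The leading constant in $L^2$ is one. A single run serves all $n$ and $p$, and nonlinear fields are allowed. The price is a logarithmic number of evaluations per observation instead of two.

By conditioning on the past, Theorem 4 applies to every window on which the data follow a source, for example to each regime of a piecewise stationary stream. For such a guarantee the remainder is optimal in $n$ and $\tau$. Indeed, $\|\mathbb E\sum_t\varepsilon_t\|\le C\tau$ on any window. An $L^1$ remainder $\rho(n)/n$ on all windows, with $\rho$ nondecreasing, therefore gives $B(n)\le\rho(n)+C\tau$, and Theorem 1 applies.

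A single output $\vartheta_t$ is noisy, like an iterate of (1) with a step of order $1/\tau$. The analogue of a smaller step $\alpha$ is the average of the last $w\approx1/\alpha$ outputs. This average satisfies Corollary 2 with $n=w$ and has zero asymptotic bias for each fixed $w$. For $k\ge2w$, data older than $k$ steps move it by at most $32M/k$.

## 6 Conclusion

Under Markovian noise, zero bias is compatible with forgetting at rate $\tau/k$ and with no faster order. At this rate a first-order method also attains the optimal covariance on every window.

We have not optimized the dependence on $(L,a,\kappa)$ or on the dimension, and we make no claim about numerical performance. It remains open whether the harmonic rate can be reached with a bounded number of evaluations per observation, and what the optimal rate is for state-dependent noise.

## References

- Aldous, D.; Contat, A.; Curien, N.; Hénard, O. 2023. Parking on the infinite binary tree. *Probab. Theory Related Fields* 187.
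- Blanchet, J.; Glynn, P. 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Bresler, G.; Jain, P.; Nagaraj, D.; Netrapalli, P.; Wu, X. 2020. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
- Daniely, A.; Gonen, A.; Shalev-Shwartz, S. 2015. Strongly adaptive online learning. *ICML*.
- Derrida, B.; Retaux, M. 2014. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156.
- Dieuleveut, A.; Durmus, A.; Bach, F. 2020. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- Donoho, D. 1997. CART and best-ortho-basis: a connection. *Ann. Statist.* 25.
- Dorfman, R.; Levy, K. 2022. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.
- Douc, R.; Moulines, E.; Priouret, P.; Soulier, P. 2018. *Markov Chains*. Springer.
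- Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S. 2025. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.* 50.
- Frostig, R.; Ge, R.; Kakade, S.; Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. *COLT*.
- Giles, M. 2015. Multilevel Monte Carlo methods. *Acta Numerica* 24.
- Godichon-Baggioni, A.; Lang, G.; Le Corff, S.; Stoehr, J.; Surendran, S. 2026. Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799.
- Huo, D.; Chen, Y.; Xie, Q. 2023. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
- Huo, D.; Zhang, Y.; Chen, Y.; Xie, Q. 2024. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732.
- Keslin, J.; Wu, W. B. 2026. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.
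- Lauand, C. K.; Kontoyiannis, I.; Meyn, S. 2025. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944.
- Lauand, C. K.; Meyn, S. 2022. Bias in stochastic approximation cannot be eliminated with averaging. *Allerton Conference*.
- Levin, I.; Naumov, A.; Samsonov, S. 2025. High-order error bounds for Markovian LSA with Richardson–Romberg extrapolation. arXiv:2508.05570.
- Lorden, G. 1971. Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.
- Mou, W.; Pananjady, A.; Wainwright, M.; Bartlett, P. 2021. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
- Paulin, D. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- Polyak, B.; Juditsky, A. 1992. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
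- Sheshukova, M.; Belomestny, D.; Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S. 2025. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR*.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Zeng, M.; Zhang, Y.; Shao, X. 2026. Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.

## Appendix A. Notations and Constants

Assumption A1 gives $\|\bar F(x)-\bar F(y)\|_P^2\le\kappa L^2\|x-y\|_P^2$. Together with A2, this yields
$$
\|x-y-\gamma\{\bar F(x)-\bar F(y)\}\|_P\le q\|x-y\|_P,\qquad \|x-y\|\le\Lambda\|\bar F(x)-\bar F(y)\|,\tag{6}
$$
where $q=(1-\gamma a)^{1/2}$ and $q^K\le1/4$. Hence $\bar F$ plus any constant vector has a unique root. Also $\|\theta^\star\|\le\Lambda L$ and $\|\bar A^{-1}\|\le\Lambda$.

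Let $R_0=(1+\sqrt\kappa)\Lambda L$ and $R=R_0(2+R_0)$. For arbitrary data in $\mathcal F$, the quantities in (3) satisfy $\|u\|\le R_0$ and $\|v\|\le L(1+R_0)$. All query points, and $T(I)$, therefore have norm at most $R$.

Write $\tilde F_t=F_t-\bar F$ and $|G|_*=\|G(\theta^\star)\|+\sup_{\|x\|\le R}\|\nabla G(x)\|$, so that $|\tilde F_t|_*\le C$. The local fluctuation of the data around a block is
$$
D(I)=\max_{J\subset I^*}\Big|\sum_{t\in J}\tilde F_t\Big|_*,\qquad \xi_I=\frac{D(I)}{\sqrt{\tau|I|}},
$$
where $J$ ranges over intervals.

We use the maximal exact coupling (Douc et al. 2018, Theorem 19.3.9). Under UGE, two copies of the chain with arbitrary initial laws can be coupled so that, for every $m$,
$$
\mathbb P(\text{the copies differ at some step }\ge m)\le4^{-\lfloor m/\tau\rfloor}.\tag{7}
$$

## Appendix B. Lower Bounds

Replacing each output by its mean over the seed does not change $r$ or $B$. We may therefore assume that the algorithm is deterministic.

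### B.1 Proof of Theorem 1

Let $j=\lfloor\frac15\log_{10}(n/\tau)\rfloor$. We may assume that $j\ge1$ and $B(n)<\infty$. Set
$$
h=j\tau,\qquad \delta=1/n,\qquad y=\delta h\le10^{-5},\qquad \lambda=\min(1,2/\tau).
$$
Let $Q_0$ be the kernel on $\{0,1\}$ that keeps the current letter with probability $1-\lambda$ and otherwise draws a Bernoulli$(0.1)$ letter. Since $(1-\lambda)^\tau\le1/4$, it defines a source, whose root is $10/11$. The constant sequence of ones is a source with root $1/2$.

Starting from $x_0=0$, generate letters by moves whose types are i.i.d. With probability $1-\delta$ a move is *ordinary* and emits one letter according to $Q_0$. With probability $\delta$ it is a *burst* and emits $h$ ones.

**Step 1: this process is a source.** A zero is always emitted by an ordinary move, so the process starts afresh after each zero. The number $Z_t$ of ones since the last zero is therefore a Markov chain on $\mathbb N$, and $x_t=\mathbf 1\{Z_t>0\}$. Its kernel has the form $Q(m,0)=\eta_m=1-Q(m,m+1)$, with $\eta_0=(1-\delta)(1-0.1\lambda)\ge3\lambda/4$.

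Let $v_m=\mathbb P(x_1=\dots=x_m=1)$. Let $u_m$ be the probability that, in addition, a move ends at time $m$, with $u_0=1$. For $m\ge1$,
$$
\eta_m=0.9\lambda(1-\delta)\frac{u_m}{v_m},\qquad v_m=u_m+\delta\sum_{i=1}^{\min(h-1,m)}u_{m-i}.
$$
Put $\sigma=(1-\delta)(1-0.9\lambda)$. Appending an ordinary one shows that $u_m\ge\sigma u_{m-1}$ for $m\ge2$, and that $u_1\ge0.1\lambda\sigma u_0$. By convexity $1-0.9\lambda\ge10^{-\lambda}$, so $\sigma^{-h}\le2\cdot100^j$. Using $1/\lambda\le\tau$ and $\delta\tau\le10^{-5j}$, we get
$$
\frac{v_m}{u_m}\le1+\delta\sigma^{-h}\Big(h+\frac{10}\lambda\Big)\le1+2(j+10)10^{-3j}\le1.022 .
$$
Thus $\eta_m\ge3\lambda/4$ for every $m$. It follows that $\Delta(Q^\tau)\le(1-3\lambda/4)^\tau\le1/4$, and UGE holds.

**Step 2: the process as one source.** Let $w_t$ be the probability that time $t$ lies in a burst. For $t\ge h$,
$$
w_t=\delta\sum_{i=t-h}^{t-1}\mathbb P(\text{a move starts at time }i+1).
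$$
We have $w_t\le y$ for all $t$. A move can fail to start at $i+1$ only if $i$ lies in a burst, so $w_t\ge y(1-y)$ for $t\ge h$.

Given the types of the moves, an ordinary letter at time $t$ has mean at least $0.1-0.1(1-\lambda)^t$. Letting $t\to\infty$, the stationary mean satisfies $\mu\ge0.1+0.9y(1-y)$. Hence $g(\mu)\le10/11-0.74y$. The scenario with $s=0$ now gives
$$
\mathbb E\sum_{t=1}^n\vartheta_t\le\frac{10n}{11}-0.74h+B(n).\tag{8}
$$

**Step 3: the process as a succession of changes.** Condition on the types of all moves, and let $N$ be the number of bursts that start by time $n$. Then $\mathbb EN\le n\delta=1$. The interval $\{1,\dots,n\}$ splits into at most $2N+1$ pieces, each of which is a burst or a maximal stretch of ordinary moves, possibly truncated at $n$.

Given the letters before a piece, the data up to the end of that piece follow a scenario. Its root is $1/2$ for a burst and $10/11$ otherwise. Bursts occupy at most $Nh$ times. Applying the definition of $B(n)$ to each piece, we obtain
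$$
\mathbb E\sum_{t=1}^n\vartheta_t\ge\frac{10n}{11}-\frac9{22}h-3B(n).\tag{9}
$$
Inequalities (8) and (9) give $4B(n)\ge0.33h$, so $B(n)\ge h/13$. ∎

### B.2 Proof of Proposition 1

Suppose that $R_\infty=\sum_kr(k)<\infty$, and put $e_k=\vartheta_k-g(x_k)$. Both constant sequences are allowed sources. Hence $|e_k|\le r(l)$ whenever the word $x_1\dots x_k$ ends with a run of $l$ equal letters.

Pass to a subsequence along which $kr(k)\to0$, and let $\delta=\sqrt{r(k)/k}+k^{-2}$. Then $k\delta\to0$ and $r(k)=o(\delta)$. Consider the chain started at $x_0=0$ that moves from $0$ to $1$ with probability $\delta$, and from $1$ to $0$ with probability $b\in[0.8,0.9]$. For large $k$ it is a source with $\tau=1$. Both its stationary mean and $\mathbb P(x_k=1)$ equal $\delta/b+o(\delta)$. Since $g'(0)=-1$ and $g(1)-g(0)=-1/2$,
$$
\mathbb Ee_k/\delta\longrightarrow-1/(2b).\tag{10}
$$

We now split $\mathbb Ee_k$ according to the number of runs of ones.

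- The zero word contributes at most $r(k)=o(\delta)$ in absolute value.
- The probability of having at least two runs of ones and a final run of length exactly $l$ is at most $2k\delta^2$. Indeed, an earlier run starts at one of at most $k$ times, and the last run of ones starts or ends at a prescribed time. These words contribute at most $2k\delta^2R_\infty=o(\delta)$.
- A word with a single run of $h$ ones has probability $\delta(1-b)^{h-1}(1+O(k\delta))$, multiplied by $b$ if the run has ended.

Let $U_k(h)$ be the sum of $e_k$ over the words whose single run has length $h$ and has ended. Let $V_k(h)$ be the value of $e_k$ on the word whose single run has length $h$ and has not ended. Set them to zero when there is no such word. These numbers do not depend on $b$, and they satisfy $|U_k(h)|\le R_\infty$ and $|V_k(h)|\le r(h)$.

Along a further subsequence they converge, for every $h$, to limits $U(h)$ and $V(h)$. Dominated convergence and (10) give
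$$
\sum_{h\ge1}(1-b)^{h-1}\{bU(h)+V(h)\}=-\frac1{2b},\qquad b\in[0.8,0.9].
$$
Both sides are analytic on $(0,1)$, so they agree there. The left side is bounded by $2R_\infty$, which is a contradiction as $b\downarrow0$. ∎

### B.3 Proof of Theorem 2

We may assume that $\Gamma=\sum_j2^{j/2}m_j<\infty$. Fix $\mu\in[0.05,0.1]$, and let $\mathbb P^0$ be the i.i.d. Bernoulli$(\mu)$ law. Put $\chi_t=(x_t-\mu)/\sqrt{\mu(1-\mu)}$, so that $\chi_t^2\le19$. For a function $G$ of $m$ consecutive letters, define
$$
W(G)=\sum_{0<t-s\le n}\mathbb E^0[G\chi_s\chi_t].
$$
The products $\chi_s\chi_t$ are orthonormal, and at most $mn$ terms are nonzero. Therefore
$$
|W(G)|\le\sqrt{mn}\,\|G\|_{L^2(\mathbb P^0)}.\tag{11}
$$

**Step 1: a perturbation with the same root.** Concatenate independent moves. With probability $1-\delta$, a move emits one Bernoulli$(\mu)$ letter. With probability $\delta\le1/2$, it emits a burst of $n+1$ letters whose density with respect to $\mathbb P^0$ is
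$$
1+\eta\,\chi_0\sum_{l=1}^n\chi_l,\qquad \eta=\frac1{38n}.
$$
Let $\mathbb P^\delta$ be the stationary version of this process. Every letter has mean $\mu$.

To represent $\mathbb P^\delta$ as a source, mark each ordinary letter independently with probability $0.9$, and never mark a letter in a burst. The process starts afresh after a mark. The word $Z_t$ running from the last marked letter to time $t$ is thus a Markov chain on a countable space, and $x_t$ is its last letter.

Fix a word of $m$ unmarked letters following a mark, and let $v_m$ be its probability. Let $u_i$ be the probability of its first $i$ letters together with the end of a move at $i$. Appending an unmarked ordinary letter gives $u_i\ge u_{i-1}/400$. Also $v_m\le u_m+\delta\sum_{i=1}^{\min(n,m)}u_{m-i}$. Consequently, given any value of $Z_t$, a move ends at time $t$ with probability at least $1-C_n\delta$, where $C_n$ depends only on $n$.

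It follows that, for small $\delta$, every row of the kernel dominates $3/4$ times the law of a single marked letter. So $\mathbb P^\delta$ is a source with $\tau=1$ and root $g(\mu)$.

**Step 2: differentiation at $\delta=0$.** Step 1 also gives $|\mathbb P^\delta(x_{t+1}=1\mid Z_t)-\mu|\le C_n\delta$. By the chain rule, the relative entropy of $m$ letters under $\mathbb P^\delta$ with respect to $\mathbb P^0$ is at most $C_n'm\delta^2$. Relative entropy dominates the squared Hellinger distance, so Cauchy–Schwarz yields
$$
|\mathbb E^\delta G-\mathbb E^0G|\le\delta\sqrt{C_n'm}\,\big(\|G\|_{L^2(\mathbb P^\delta)}+\|G\|_{L^2(\mathbb P^0)}\big).\tag{12}
$$
A burst starts at a given position with probability $\delta+O(\delta^2)$, and two bursts meet a fixed window with probability $O(\delta^2)$. Hence $\mathbb E^\delta G=\mathbb E^0G+\delta\eta W(G)+O(\delta^2)$ for each fixed $G$.

By assumption, $g(\mu)=\mathbb E^\delta G_0+\sum_j\mathbb E^\delta(G_{j+1}-G_j)$ for all small $\delta\ge0$. Inequality (12) and $\Gamma<\infty$ allow us to differentiate this identity term by term at $0$. With (11), we get
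$$
|W(G_0)|=\Big|\sum_jW(G_{j+1}-G_j)\Big|\le\sqrt2\,n\Gamma .
$$

**Step 3: curvature.** Let $\phi(\mu)$ be the mean of $G_0$ under i.i.d. Bernoulli$(\mu)$ letters. The likelihood ratio of $\mu'$ to $\mu$ is $\prod_t\{1+(\mu'-\mu)\chi_t/\sqrt{\mu(1-\mu)}\}$. Since $G_0$ depends on only $n$ letters,
$$
|\phi''(\mu)|=\frac{2|W(G_0)|}{\mu(1-\mu)}\le60n\Gamma .
$$
On $[0.05,0.1]$ we also have $|\phi-g|\le\Gamma$ and $g''\ge1.5$. The second difference with step $1/40$ on this interval gives $1.5\le60n\Gamma+6400\Gamma$, which proves the claim. ∎

## Appendix C. Results for the Clipped Multilevel Procedure

### C.1 Deterministic estimates

**Lemma 1.** *Let $\bar G$ be $\bar F$ plus a constant vector, with root $x^*$, and suppose that $\|x^*-u\|\le\varrho$. Suppose also that $\|\sum_{t\in J}(G_t-\bar G)(x)\|\le\omega$ for every batch $J$ and every $x$ with $\|x-u\|\le(1+\sqrt\kappa)\varrho$. Then*
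$$
\|\operatorname{Solve}(I,(G_t),u,\varrho)-x^*\|\le C(\varrho\tau+\omega)/|I| .
$$

*Proof.* If $x$ is reset, then $\|x-x^*\|_P>\sqrt\kappa\varrho\ge\|u-x^*\|_P$. A reset therefore never increases $e=\|x-x^*\|_P$.

By (6), a batch $J$ turns $e$ into at most $qe+\gamma\sqrt\kappa\,\omega/|J|$. An epoch of length $m$ thus turns it into at most $e/4+\gamma\sqrt\kappa K^2\omega/m$. Let $j$ be the level of $I$, and number the epochs $i=0,\dots,j$ from the end. Epoch $i$ has length at least $2^{-i-1}|I|$. The final error is therefore at most
$$
4^{-j-1}\sqrt\kappa\varrho+4\gamma\sqrt\kappa K^2\omega/|I| .
$$
Since $4^{-j}\le K\tau/|I|$, the lemma follows. ∎

Put $e(I)=\big\||I|T(I)-Y(I)\big\|$ and $E(I)=\|S(I)-Y(I)\|$.

**Lemma 2.** *For every admissible block, $3e(I)\le C_1\tau(1+\xi_I^2)$.*

*Proof.* Let $\eta=(D(I)+\tau)/|I|$, and note that $\eta\le C$. Let $\bar\varepsilon=|I|^{-1}\sum_{t\in I}\varepsilon_t$, so that $\|\bar\varepsilon\|\le\eta$.

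Lemma 1 with $\omega=(1+2R)D(I)$ gives $\|u-\theta^\star\|\le C\eta$. The bound on the gradients in $D(I)$ then gives
$$
v=\bar F(u)+\bar\varepsilon+O(\eta^2),\qquad \|v\|\le C\eta .
$$
Let $x^*$ be the root of $\bar G=\bar F-\bar F(u)+v$. By (6), $\|x^*-u\|\le\Lambda\|v\|$. In the second call of the solver, $(G_t-\bar G)(x)=\tilde F_t(x)-\tilde F_t(u)$. Lemma 1 thus applies with $\omega=CD(I)\|v\|$ and gives $\|T(I)-x^*\|\le C\eta^2$.

Finally, $\bar F(x^*)=\bar F(u)-v=-\bar\varepsilon+O(\eta^2)$ and $\|x^*-\theta^\star\|\le C\eta$. Taylor's formula gives $x^*=\theta^\star-\bar A^{-1}\bar\varepsilon+O(\eta^2)$. Hence $e(I)\le C|I|\eta^2\le C\tau(1+\xi_I^2)$. ∎

**Lemma 3.** *For every admissible block $I$, there is a partition $\mathcal P$ of $I$ into blocks such that*
$$
E(I)\le3\sum_{J\in\mathcal P}e(J)-\frac M2(|\mathcal P|-1).
$$

*Proof.* At level $0$ we have $E(I)=e(I)$. By induction on the level, it suffices to prove that
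$$
E(I)\le\max\{3e(I),\ E(I')+E(I'')-M/2\}.\tag{13}
$$
Put $y=S(I')+S(I'')-Y(I)$ and $z=|I|T(I)-Y(I)$. Then $\|z\|=e(I)$, and $\|y\|\le E(I')+E(I'')$ because $Y$ is additive.

The vector $S(I)-Y(I)=y+\operatorname{clip}_M(z-y)$ lies on the segment from $y$ to $z$, and it equals $z$ if $\|z-y\|\le M$. So $E(I)\le3e(I)$ unless both $\|z-y\|>M$ and $\|y\|>3\|z\|$. In that case, convexity of the norm gives
$$
E(I)\le\|y\|-\frac{M(\|y\|-\|z\|)}{\|z-y\|}\le\|y\|-M\frac{\|y\|-\|z\|}{\|y\|+\|z\|}\le\|y\|-\frac M2 .
$$
This proves (13). ∎

### C.2 Joint exponential moments

**Lemma 4.** *In any scenario, let $\mathcal P$ be a fixed finite family of disjoint blocks $J$ with $J^*\subset\{s+1,s+2,\dots\}$. Then*
$$
\mathbb E\exp\Big(c_0\sum_{J\in\mathcal P}\xi_J^2\Big)\le\exp(C\mathfrak d|\mathcal P|).
$$

*Proof.* The enlarged blocks $J^*$ may overlap many times. We control this by a standard duality argument. Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator on $\mathbb Z$, which is bounded on $\ell^2$. For $b_J\ge0$ and $\varphi\ge0$,
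$$
\sum_Jb_J\sum_{t\in J^*}\varphi(t)\le3\sum_Jb_J\sum_{t\in J}\mathcal M\varphi(t)\le C\Big(\sum_Jb_J^2|J|\Big)^{1/2}\|\varphi\|_2 .
$$
Hence $\|\sum_Jb_J\mathbf 1_{J^*}\|_2^2\le C\sum_Jb_J^2|J|$.

Let $\zeta_J$ be real numbers. Changing $Z_t$ changes $\sum_J\zeta_J\xi_J$ by at most
$$
c_t=C\sum_J\frac{|\zeta_J|\mathbf 1_{J^*}(t)}{\sqrt{\tau|J|}},\qquad\text{and}\qquad \tau\sum_tc_t^2\le C_2\sum_J\zeta_J^2 .
$$
Lemma 5 below gives
$$
\mathbb E\exp\Big(\sum_J\zeta_J\xi_J\Big)\le\prod_J\exp\big(\zeta_J\mathbb E\xi_J+C_2\zeta_J^2\big).
$$
Let $c_0=1/(8C_2)$, and integrate both sides over independent $\zeta_J\sim\mathcal N(0,2c_0)$. The left side becomes $\mathbb E\exp(c_0\sum_J\xi_J^2)$. The right side becomes $\prod_J\sqrt2\exp\{2c_0(\mathbb E\xi_J)^2\}$. Lemma 6 below completes the proof. ∎

### C.3 Proof of Proposition 2

Let $\beta=c_0/(C_1\tau)$. For a fixed family $\mathcal P$ as in Lemma 4, Lemmas 2 and 4 give
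$$
\mathbb E\exp\Big(3\beta\sum_{J\in\mathcal P}e(J)\Big)\le e^{C_3\mathfrak d|\mathcal P|}.
$$
None of these constants depends on $M$. Fix $C_\star$ so large that
$$
\beta M/2\ge C_3\mathfrak d+\log8\qquad\text{and}\qquad M\ge R\ell_0 .
$$
The second condition ensures that $\|H(I)\|\le M$ at level $0$ as well.

A partition of $I_1,\dots,I_m$ into $N$ blocks in total is a binary forest with $2N-m$ nodes. It is determined by recording, in depth-first order, which nodes are leaves. There are thus at most $4^N$ such partitions. Every block $J\subset I_i$ satisfies $J^*\subset I_i^*$. Applying Lemma 3 and summing over all partitions, we obtain
$$
\mathbb E\exp\Big(\beta\sum_iE(I_i)\Big)\le\sum_{N\ge m}4^Ne^{C_3\mathfrak dN}e^{-\beta M(N-m)/2}\le e^{\beta Mm/2}\sum_{N\ge1}2^{-N}.
$$
Markov's inequality gives the result. ∎

### C.4 Proof of Theorem 3

**(a)** The correction $H(I)$ depends only on the data in $I^*$. The term of level $j$ in (5) therefore depends only on the last $4\ell_j$ observations, and its norm is at most $M/\ell_j$. Hence
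$$
\|\vartheta_t-\vartheta_t'\|\le\sum_{j:\,4\ell_j>k}\frac{2M}{\ell_j}\le\frac{16M}k .
$$
The same bound on the terms gives $\|\vartheta_t\|\le2M/\ell_0$.

**(b)** The last bound settles the case $k\le3\ell_0$, so let $k>3\ell_0$ and $t=s+k$.

First let $\vartheta_t'$ be the output for a stationary copy of the source that runs from time $1$. For all admissible blocks of a given level $j$, the vector $S(I)$ is the same function of the data in $I^*$. Hence $\mathbb ES(I)/|I|$ depends only on $j$, and we call it $\mu_j$. By (4), $\mathbb EH(I)/|I|=\mu_j-\mu_{j-1}$, where $\mu_{-1}=0$.

The levels that contribute to (5) are $0,\dots,j_t$, where $3\ell_{j_t}<t\le6\ell_{j_t}$. Their means telescope to $\mathbb E\vartheta_t'=\mu_{j_t}$. Since $\mathbb EY(I)=|I|\theta^\star$, Proposition 2 with $m=1$ gives
$$
\|\mathbb E\vartheta_t'-\theta^\star\|\le CM/\ell_{j_t}\le CM/k .
$$

Now couple the given scenario with this stationary copy from time $s+1$, using (7). Outside an event of probability at most $C\tau/k$, the two sequences share at least their last $k/2$ observations. Part (a) gives
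$$
\mathbb E\|\vartheta_t-\vartheta_t'\|\le\frac{32M}k+\frac{4M}{\ell_0}\cdot\frac{C\tau}k\le\frac{CM}k .
$$
This proves the bound on $r(k)$. Summing it gives the bound on $B(n)$. ∎

### C.5 Proof of Theorem 4 and Corollary 2

Let $W=\{s+1,\dots,s+n\}$, and let $\mathcal B$ be the family of blocks with $I^*\cup I^{++}\subset W$. Each $I\in\mathcal B$ contributes exactly $H(I)$ to $\sum_{t\in W}\vartheta_t$.

At level $j$, blocks outside $\mathcal B$ contribute only during the first $4\ell_j$ and the last $\ell_j$ times of $W$. Their total contribution has norm at most
$$
M\sum_{j\ge0}\min(5,n/\ell_j)\le CM\log(en/\tau).
$$
This bound is deterministic, and it accounts for the whole effect of the past.

The family $\mathcal B$ is closed under taking halves. If $I_1,\dots,I_m$ are its maximal blocks, then (4) gives $\sum_{I\in\mathcal B}H(I)=\sum_iS(I_i)$.

A block of level $j$ belongs to $\mathcal B$ as soon as it contains a point of $W$ at distance at least $3\ell_j$ from both ends. A maximal block of level $j$ therefore lies within $6\ell_j$ of an end. There are $O(1)$ such blocks per level, so $m\le C\log(en/\tau)$. Moreover, the maximal blocks cover all but at most $6\ell_0$ points of $W$. The summands of $Y$ are bounded by $C$, and we conclude that
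$$
\Big\|\sum_{t\in W}\vartheta_t-Y(W)\Big\|\le CM\log(en/\tau)+\sum_{i=1}^mE(I_i).
$$
Proposition 2 gives the high-probability bound, and integrating the tail gives the $L^p$ bound.

For Corollary 2, UGE gives $|\mathbb E_\pi\langle\bar A^{-1}\varepsilon_0,\bar A^{-1}\varepsilon_k\rangle|\le C4^{-\lfloor k/\tau\rfloor}$. Hence
$$
\mathbb E_\pi\Big\|\sum_{t\in W}\bar A^{-1}\varepsilon_t\Big\|^2\le n\operatorname{Tr}\Sigma_\infty+C\tau^2 .
$$
By (7), changing the initial law changes this sum by at most $C\tau$ in $L^2$. Theorem 4 with $p=2$ now gives the first claim. The second follows from Theorem 4 and the central limit theorem for bounded functions of a uniformly ergodic chain. ∎

## Appendix D. Technical Lemmas

The first lemma is McDiarmid's inequality for Markov chains (Paulin 2015). We include its short proof in our normalization.

**Lemma 5.** *Assume UGE, and let $f$ be a measurable function of finitely many $Z_t$ with $|f(z)-f(z')|\le\sum_tc_t\mathbf 1\{z_t\ne z_t'\}$. For any initial law,*
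$$
\mathbb Ee^{f-\mathbb Ef}\le\exp\Big(\tau\sum_tc_t^2\Big).
$$

*Proof.* Group the times into consecutive runs of length $\tau$, and let $b_i$ be the sum of $c_t$ over group $i$. Then $\sum_ib_i^2\le\tau\sum_tc_t^2$. Consider the Doob martingale of $f$ along the groups. By (7), its $i$-th increment has conditional range at most $b_i+\sum_{k\ge0}4^{-k}b_{i+1+k}$. By Young's inequality, the squares of these ranges sum to at most $(7/3)^2\sum_ib_i^2$. Hoeffding's lemma gives the claim, since $(7/3)^2/8<1$. ∎

**Lemma 6.** *If the data in $I^*$ come from a source, then $\mathbb E\xi_I\le C\sqrt{\mathfrak d}$.*

*Proof.* A sum over an interval is a difference of two initial partial sums of $I^*$, so it suffices to bound the latter.

Let $X_t$ be $\varepsilon_t$ or, in the linear case, the matrix $\nabla\tilde F_t$. Cut $I^*$ into $N=3|I|/\tau$ groups of length $\tau$, and let $(V_i)$ be the centred Doob martingale of $\sum_{t\in I^*}X_t$ along the groups. By UGE, the conditional mean of the sum of all future terms has norm at most $C\tau$. Every partial sum is therefore within $C\tau$ of some $V_i$, and the increments of $V$ have norm at most $b=C\tau$.

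The matrix Azuma inequality (Tropp 2012, Theorem 7.1, applied to the self-adjoint dilation) states that
$$
\mathbb P(\|V_N\|\ge x)\le2d\exp\{-x^2/(8Nb^2)\}.
$$
With Doob's $L^2$ inequality, the expected maximal partial sum is at most $C\sqrt{\tau|I|\log(ed)}$. This proves the linear case, and it bounds the $\varepsilon_t$ part in general.

For the gradients in the nonlinear case, let $U(x,u,v,k)$ be the sum of $u^\top\nabla\tilde F_t(x)v$ over the first $k$ times of $I^*$, where $\|x\|\le R$ and $\|u\|,\|v\|\le1$. By UGE, $|\mathbb EU|\le C\tau$. By A1 and Lemma 5, the process $(U-\mathbb EU)/\sqrt{\tau|I|}$ has sub-Gaussian increments, with constant $C$, for the metric
$$
\|x-x'\|+\|u-u'\|+\|v-v'\|+\sqrt{|k-k'|/|I|}.
$$
The index set has diameter at most $C$ and covering numbers $N(\epsilon)\le(C/\epsilon)^{3d+2}$. Dudley's inequality (Vershynin 2018, Theorem 8.1.3) bounds the expected supremum by $C\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon\le C\sqrt d$. Since $|I|\ge\tau$, the lemma follows. ∎
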